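# Approximation Bounds for Spectral Hierarchical Clustering: A Cheeger Inequality without the Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral bisection is one of the standard ways to build a hierarchical clustering. Its worst-case analysis rests on Cheeger's inequality, which loses a square root and gives no constant approximation ratio. This paper shows that the loss disappears when similarity decays more slowly than the inverse square of distance.

Let the weights be $d^{-p}$ for an arbitrary finite metric $d$. For $p<2$, we prove that sweeping the second Laplacian eigenvector finds a cut of expansion $O(\lambda_2/(2-p))$. Unmodified spectral bisection is therefore a constant approximation for sparsest cut, and its recursive form is a constant approximation for Dasgupta's cost. No assumption is made on dimension, density, cluster separation, or higher eigenvalues.

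The exponent is sharp for both problems. At $p=2$, the worst-case ratio is $\Theta(\log n)$ for sparsest cut and is unbounded for Dasgupta's cost. For $p>2$ both ratios are polynomial. In contrast, for $1<p<2$, none of average linkage, single linkage, complete linkage, and random partitioning is a constant approximation.

## 1. Introduction

A hierarchical clustering of $n$ data points is a rooted binary tree with the points as leaves. **Agglomerative** algorithms, such as average linkage, build the tree by merging clusters. **Divisive** algorithms build it by splitting them. When the input is a similarity graph, the classical divisive method is **spectral bisection** (Hagen and Kahng, 1992). It sorts a cluster by the second eigenvector of its Laplacian and cuts at the best threshold.

**Motivation:** Moseley and Wang (2023) asked whether the algorithms used in practice admit strong guarantees. They showed that four such algorithms lose polynomial factors for the cost objective of Dasgupta (2016). They then proved that average linkage is a $\frac13$-approximation for a complementary reward objective. A random tree achieves the same ratio, and average linkage does no better in the worst case (Charikar et al., 2019). That guarantee therefore does not separate a useful algorithm from one that ignores its input.

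Moseley and Wang also asked for a formal restriction on inputs that excludes their counterexamples and permits better guarantees. This paper addresses the two questions together. The restriction is that similarities come from a metric through a heavy-tailed kernel. The algorithm is spectral bisection. The objective is Dasgupta's original cost, for which a random tree still loses a factor $\Omega(n)$ on these inputs.

**Problem Formulation:** The input is a graph $G$ on a set $V$ of $n$ points, with similarities $w_{ab}$. Write $T[a\vee b]$ for the subtree of $T$ rooted at the least common ancestor of $a$ and $b$. The goal is to minimize
$$\mathrm{cost}_G(T)=\sum_{ab}w_{ab}\,|\mathtt{leaves}(T[a\vee b])|.$$
Sums over $ab$ always range over unordered pairs of distinct points.

**Definition 1** *A graph is $p$-metric if all its weights are positive and $d(a,b):=w_{ab}^{-1/p}$ satisfies the triangle inequality.*

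Take distinct points in any metric space and apply a positive nonincreasing kernel $\varphi$ to their distances. If $r^p\varphi(r)$ is nondecreasing, then $\varphi^{-1/p}$ is nondecreasing and subadditive, so the resulting graph is $p$-metric. The kernels $1/r$ and $1/(1+r)$ have $p=1$. The kernel $(1+r^2)^{-\alpha}$ has $p=2\alpha$, so the Cauchy kernel has $p=2$.

**Results:** Let $\lambda_2$ be the second smallest eigenvalue of the Laplacian. The expansion of a cut is
$$h(A,B)=\frac{w(A,B)}{\min(|A|,|B|)},$$
where $w(A,B)$ is the weight crossing it. Minimizing $h$ is the sparsest cut problem, up to a factor of two. Every cut has $h\ge\lambda_2/2$. Cheeger's inequality (Alon and Milman, 1985; Alon, 1986) promises only that the spectral cut has $h\le\sqrt{2\lambda_2D}$, where $D$ is the largest weighted degree.

Our main result, Theorems 6 and 7, is that on every $p$-metric graph with $1\le p\le2$ the spectral cut satisfies
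$$h\;\le\;\min\Big\{\frac{65}{2-p},\;131\ln n\Big\}\cdot\lambda_2 .$$
For comparison, take $n$ equally spaced points on a line and $1<p<2$. Then $D=\Theta(1)$ and $\lambda_2=\Theta(n^{1-p})$, so Cheeger's bound is weaker by a factor of order $n^{(p-1)/2}$. Table 1 combines the main result with the lower bounds of Section 5.

| Exponent | Sparsest cut | Dasgupta's cost |
|---|---|---|
| $1\le p<2$ | $\Theta(\min\{\frac1{2-p},\log n\})$ | $O(\frac1{2-p})$ |
| $p=2$ | $\Theta(\log n)$ | $\Omega(\sqrt{\log n})$ and $O(\log n)$ |
| fixed $p>2$ | $n^{\Omega(1)}$ | $n^{\Omega(1)}$ |

Table 1: Worst-case approximation ratios of spectral bisection on $p$-metric graphs.

The proof expands a weighted version of $\|Lf\|^2$ into one quadratic form for each triple of points. Without the weighting, this form is positive semidefinite exactly when the three numbers $w^{-1/2}$ are the side lengths of a triangle. This is the source of the exponent 2. For $p<2$ the form has room to spare. We use that room to show that an eigenvector places little energy on pairs that have many strong common neighbors.

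**Related Work (Hierarchical Clustering):** On general graphs, Dasgupta's cost has an $O(\sqrt{\log n})$-approximation based on semidefinite programming, and no constant approximation under the Small-Set Expansion Hypothesis (Charikar and Chatziafratis, 2017). Constant approximations are known for well-clustered graphs (Manghiuc and Sun, 2021). Recursive spectral methods have been analyzed in planted models, for example by Lei et al. (2020).

The closest structural result is due to Abraham et al. (2007). They show that every metric of diameter $\Delta$ has a ball cut in which, for every $\epsilon$, at most an $\epsilon$ fraction of the crossing pairs are within distance $\sqrt\epsilon\,\Delta/150$. Since $\lambda_2\ge n\Delta^{-p}$, one can deduce that a cut of expansion $O(\lambda_2/(2-p))$ exists. One also obtains a constant approximation from a purpose-built algorithm. Their argument says nothing about eigenvectors, whose level sets need not resemble balls. The contribution here is that the standard spectral algorithm finds such a cut.

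**Related Work (Spectral Partitioning):** Guattery and Miller (1998) showed that spectral cuts can be polynomially far from optimal. Spielman and Teng (2007) bounded their size on planar graphs and meshes, without comparing to the optimum. Kwok et al. (2013) remove the square root when a higher eigenvalue is large, and Kenter (2014) gives a linear bound involving eigenvector norms. Chu et al. (2020) analyze a reweighted spectral cut of Lipschitz densities.

Two ideas are borrowed from analysis. Lemma 5 is a weighted, integrated Bochner inequality in the spirit of Bakry and Émery (1985). Its symmetrization over triples parallels the identity of Melnikov (1995), which relates the Cauchy kernel to Menger curvature.

## 2. Preliminaries

Induced subgraphs of a $p$-metric graph are $p$-metric. A $p$-metric graph is also $p'$-metric for every $p'\ge p$, because a power of a metric with exponent in $(0,1]$ is a metric. The case $p<1$ is therefore covered by $p=1$.

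The Laplacian is $(Lf)_a=\sum_{b\ne a} w_{ab}(f_a-f_b)$. A *Fiedler vector* is an eigenvector for $\lambda_2$. For a given $f$, the *energy* of a pair is $E_{ab}=w_{ab}(f_a-f_b)^2$, so $\sum_{ab}E_{ab}=\langle f,Lf\rangle$. A *sweep cut* of $f$ is a nontrivial partition of the form $(\{f>t\},\{f\le t\})$. Testing $L$ on a centered indicator vector gives
$$w(S,V\setminus S)\ge\lambda_2\,|S|\,(n-|S|)/n.\tag{1}$$

### 2.1 Analyzing Divisive Algorithms

Splitting a cluster $U$ into $A$ and $B$ costs $|U|\,w(A,B)$, and the cost of a tree is the sum over its splits. The next lemma is the charging argument of Charikar and Chatziafratis (2017) and Cohen-Addad et al. (2019), stated for eigenvalues.

**Lemma 2** *Suppose every split of $T$, from $U$ into $A$ and $B$, satisfies $h(A,B)\le\alpha\lambda_2(G[U])$. Then $\mathrm{cost}_G(T)\le8\alpha\,\mathrm{cost}_G(T^*)$ for every tree $T^*$.*

**Proof** Let $s_{ab}=|\mathtt{leaves}(T^*[a\vee b])|$. Let $c_U$ be the total weight of the pairs inside $U$ with $s_{ab}>|U|/2$.

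Intersect $U$ with the maximal clusters of $T^*$ of size at most $|U|/2$. This partitions $U$, and every pair joining two different parts counts toward $c_U$. Summing (1) over the parts gives $2c_U\ge\lambda_2(G[U])|U|/2$. Hence the split of $U$ costs at most $4\alpha\min(|A|,|B|)\,c_U$.

Fix a pair $ab$. The clusters $U$ for which it counts toward $c_U$ form a chain, and each has size less than $2s_{ab}$. In each of them, take the side of the split that does not contain $a$. These sides are disjoint subsets of the largest cluster in the chain. So the values $\min(|A|,|B|)$ sum to less than $2s_{ab}$, and the pair is charged at most $8\alpha w_{ab}s_{ab}$. ■

### 2.2 Analyzing Sweep Cuts

We use the usual proof of Cheeger's inequality, with a free choice of multipliers in its Cauchy–Schwarz step.

**Lemma 3** *Let $f\perp\mathbf 1$ be a unit vector and let $\mathcal P$ be a set of pairs. Suppose positive numbers $\omega_{ab}$ satisfy*
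$$\sum_{ab\in\mathcal P}\omega_{ab}E_{ab}\le X,\qquad\sum_{b:\,ab\in\mathcal P}\frac{w_{ab}}{\omega_{ab}}\le Y\quad\text{for every }a.$$
*If $\mathcal P$ contains all pairs, some sweep cut of $f$ has $h\le\sqrt{2XY}$. If instead $\sum_{ab\notin\mathcal P}(f_a-f_b)^2\le n^{-5}$, some sweep cut has $h\le2\sqrt{2XY}$.*

**Proof** Subtract a median from $f$ to obtain $\tilde f$, and note that $\|\tilde f\|\ge1$. Let $F_a=\tilde f_a|\tilde f_a|$ and $S_t=\{F>t\}$. Since $0$ is a median of $F$,
$$\int\min(|S_t|,n-|S_t|)\,dt=\|\tilde f\|^2.\tag{2}$$
The thresholds that separate $a$ from $b$ have measure $|F_a-F_b|\le|f_a-f_b|(|\tilde f_a|+|\tilde f_b|)$. By Cauchy–Schwarz, the weight of the pairs of $\mathcal P$ cut by $S_t$ integrates to
$$\sum_{ab\in\mathcal P}w_{ab}|F_a-F_b|\le\sqrt X\cdot\sqrt{2Y}\,\|\tilde f\|\le\sqrt{2XY}\,\|\tilde f\|^2 .$$
Comparing with (2) proves the first claim.

For the second claim, discard the thresholds that separate a pair outside $\mathcal P$. Their measure is at most $\sqrt2\|\tilde f\|\sum_{ab\notin\mathcal P}|f_a-f_b|\le\|\tilde f\|n^{-3/2}$. The integrand in (2) is at most $n/2$, so at least half of (2) remains. The same comparison now loses a factor of two. ■

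### 2.3 Analyzing the Laplacian One Triangle at a Time

For distinct $a,b$ in a $p$-metric graph, define
$$\rho_{ab}=\sum_{c\in V}\mathrm{diam}\{a,b,c\}^{-p}=2w_{ab}+\sum_{c\ne a,b}\min(w_{ab},w_{ac},w_{bc}).$$
This measures how strongly $a$ and $b$ are tied through common neighbors.

**Lemma 4** *Let $p\le2$. For distinct $a,b,b'$,*
$$\frac{\rho_{ab}}{\rho_{ab'}}\le\Big(1+\frac{d(b,b')}{d(a,b)}\Big)^p.\tag{3}$$
*Further, let $\omega$ be a positive nondecreasing function, let $B\subseteq V\setminus\{a\}$, and let $W=\sum_{b\in B}w_{ab}$. Then*
$$\sum_{b\in B}\frac{w_{ab}}{\omega(\rho_{ab})}\le\int_0^W\frac{d\sigma}{\omega(\sigma/4)}.\tag{4}$$

**Proof** For every $c$ we have $\mathrm{diam}\{a,b',c\}\le\mathrm{diam}\{a,b,c\}+d(b,b')$ and $\mathrm{diam}\{a,b,c\}\ge d(a,b)$. This gives (3) term by term.

For (4), list $B$ as $b_1,b_2,\dots$ in order of nondecreasing weight to $a$, and let $\sigma_j=\sum_{i\le j}w_{ab_i}$. If $i\le j$, then $\mathrm{diam}\{a,b_j,b_i\}\le2d(a,b_i)$. Hence $\rho_{ab_j}\ge\sigma_j/4$. The $j$th term of the sum is therefore at most the integral over $[\sigma_{j-1},\sigma_j]$. ■

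Now give each pair a positive test weight $g_{ab}$. For a triple of distinct points, number its sides so that $d_1\le d_2\le d_3$, and set
$$t=\frac{d_1}{d_3},\quad y=\frac{d_2}{d_3},\quad u=\frac{g_2+g_3}{g_1+g_3},\quad v=\frac{g_1+g_2}{g_1+g_3},\quad \kappa=\frac{ut^p+y^p-v}{2\sqrt{u\,t^py^p}}.$$
Thus $t\le y\le1\le t+y$, and in particular $y\ge\frac12$. For $0<\gamma\le1$, call $g$ *$\gamma$-admissible* if $|\kappa|\le1-\gamma/4$ for every triple. When $g$ is constant, $\kappa$ is the cosine of the largest angle in the planar triangle with side lengths $w^{-1/2}$.

**Lemma 5** *If $g$ is $\gamma$-admissible, then for every $f$,*
$$\frac\gamma8\sum_{ab}g_{ab}\,\rho_{ab}\,E_{ab}\;\le\;\sum_{ab}g_{ab}\,w_{ab}\,(f_a-f_b)\big((Lf)_a-(Lf)_b\big).$$

**Proof** Let $s_{ab}=w_{ab}(f_a-f_b)=-s_{ba}$. Then
$$(Lf)_a-(Lf)_b=2s_{ab}-\sum_{c\ne a,b}(s_{bc}+s_{ca}).$$
Orient each triangle cyclically, and let $s_1,s_2,s_3$ be the values on its sides. The right side of the lemma equals $\sum_{ab}2w_{ab}g_{ab}E_{ab}$ plus the sum, over all triangles, of
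$$Q=-(g_1+g_2)s_1s_2-(g_1+g_3)s_1s_3-(g_2+g_3)s_2s_3 .$$
By the definition of $\rho$, it suffices to prove
$$Q\ge\frac\gamma8\,d_3^{-p}\,(g_1E_1+g_2E_2+g_3E_3).\tag{5}$$

Both sides scale in the same way with the metric, so assume $d_3=1$. The differences of $f$ around the triangle sum to zero, which gives $s_3=-t^ps_1-y^ps_2$. Put
$$x_1=\sqrt{(g_1+g_3)t^p}\;s_1,\qquad x_2=\sqrt{(g_2+g_3)y^p}\;s_2 .$$
Substituting for $s_3$ gives
$$Q=x_1^2+x_2^2+2\kappa x_1x_2\ge\frac\gamma4(x_1^2+x_2^2)=\frac\gamma4\big(g_1E_1+g_2E_2+g_3(E_1+E_2)\big).$$
Side 3 has the smallest weight, so $E_3\le2(E_1+E_2)$. This proves (5). ■

## 3. A Theoretical Guarantee for Spectral Divisive Clustering

This section proves the main result for $p<2$. The algorithm uses only the weights and does not need to know $p$.

```
Data: Vertices V, weights w
Start with the single cluster V;
while some cluster U has at least two points do
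    Compute a Fiedler vector f of G[U];
    Replace U by the sweep cut (A, B) of f that minimizes h(A, B);
end
```
Algorithm 1: Spectral Bisection

The guarantee holds for more vectors than the Fiedler vector. For a unit vector $f\perp\mathbf 1$, let $\Lambda(f)=\langle f,L^3f\rangle^{1/3}$. For an eigenvector, this is its eigenvalue.

**Theorem 6** *Let $G$ be $p$-metric with $1\le p<2$. Every unit vector $f\perp\mathbf 1$ has a sweep cut with*
$$h\le\frac{65}{2-p}\,\Lambda(f).$$
*Consequently, if $T$ is the output of Algorithm 1 and $T^*$ is an optimal tree, then*
$$\mathrm{cost}_G(T)\le\frac{520}{2-p}\,\mathrm{cost}_G(T^*).$$

**Proof** Let $\delta=2-p$, $\epsilon=\delta/32$, $\eta=\delta/16$, and $\Lambda=\Lambda(f)$.

*Step 1: the weights $g_{ab}=\rho_{ab}^{\epsilon}$ are $\delta$-admissible.* Fix a triangle. Since $p\epsilon\le\eta$, inequality (3) gives $g_i/g_j\le(1+d_k/d_i)^\eta$ whenever $\{i,j,k\}=\{1,2,3\}$. The number $u$ lies between $1$ and $g_2/g_1$, and $v$ lies between $1$ and $g_2/g_3$. Using $y\ge\frac12$, we obtain
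$$(t/2)^\eta\le u\le3^\eta,\qquad|v-1|\le2\eta t .$$
Let $q=(p+\eta)/2$, so that $\frac12\le q<1$. Then $ut^p\ge2^{-\eta}t^{2q}$ and $y^p\ge y^{2q}$. Therefore
$$2\sqrt{u\,t^py^p}\ge2^{1-\eta/2}(ty)^q,\qquad(ty)^q\ge t/2.\tag{6}$$

The numerator of $\kappa$ is at most $ut^p+2\eta t$. By (6),
$$\kappa\le\frac{\sqrt u}{2}\Big(\frac ty\Big)^{p/2}+2^{1+\eta/2}\eta\le\frac{3^{1/32}}2+\frac{2^{33/32}}{16}<\frac34\le1-\frac\delta4 .$$

For the lower bound on $\kappa$, note that $(t+y)^q-y^q$ is decreasing in $y$. Since $y\ge t$ and $2^q-1\le q$,
$$1\le(t+y)^q\le y^q+(2^q-1)t^q\le y^q+qt^q .$$
Squaring gives $1-t^{2q}-y^{2q}\le2q(ty)^q$. Also $(1-2^{-\eta})t^{2q}\le\eta t$. Hence
$$v-ut^p-y^p\le(1-t^{2q}-y^{2q})+3\eta t\le2(q+3\eta)(ty)^q .$$
Applying (6) again,
$$-\kappa\le2^{\eta/2}(q+3\eta)\le\Big(1+\frac\delta{32}\Big)\Big(1-\frac{9\delta}{32}\Big)\le1-\frac\delta4 .$$

*Step 2: pairs with large $\rho$ carry little energy.* Let $K=8\Lambda/\delta$ and define
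$$m_r=\frac1\Lambda\sum_{ab}\Big(\frac{\rho_{ab}}K\Big)^rE_{ab}.$$
Jensen's inequality gives $\langle f,Lf\rangle\le\Lambda$, so $m_0\le1$.

Apply Lemma 5 with $g=(\rho/K)^\epsilon$, which is $\delta$-admissible by Step 1. The left side is $\Lambda^2m_{1+\epsilon}$. By Cauchy–Schwarz, the right side is at most
$$\sqrt{\Lambda m_{2\epsilon}}\cdot\sqrt{\langle f,L^3f\rangle}=\Lambda^2\sqrt{m_{2\epsilon}}.$$
Hölder's inequality and $m_0\le1$ give $m_{2\epsilon}\le m_{1+\epsilon}^{2\epsilon/(1+\epsilon)}$. Thus $m_{1+\epsilon}\le m_{1+\epsilon}^{\epsilon/(1+\epsilon)}$, which forces $m_{1+\epsilon}\le1$.

*Step 3: the sweep.* Let $\omega(x)=\max\{1,(x/K)^{1+\epsilon}\}$ and $\omega_{ab}=\omega(\rho_{ab})$. By Step 2,
$$\sum_{ab}\omega_{ab}E_{ab}\le\Lambda(m_0+m_{1+\epsilon})\le2\Lambda .$$
By (4), every point $a$ satisfies
$$\sum_{b\ne a}\frac{w_{ab}}{\omega_{ab}}\le\int_0^\infty\frac{d\sigma}{\omega(\sigma/4)}=4K\Big(1+\frac1\epsilon\Big)\le\frac{1056\,\Lambda}{\delta^2}.$$
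This quantity takes the place of the largest degree in Cheeger's inequality. Lemma 3 now gives a sweep cut with $h\le\sqrt{4224}\,\Lambda/\delta\le65\Lambda/\delta$.

Every cluster induces a $p$-metric graph, so Lemma 2 gives the bound on the cost. ■

An exact eigenvector is not needed. Let $\xi\perp\mathbf 1$ have component $\xi_2$ along a unit Fiedler vector, and let $f$ be the normalization of $L^{-j}\xi$ for some $j\ge2$. Hölder's inequality in the eigenbasis gives $\Lambda(f)\le\lambda_2(\|\xi\|/|\xi_2|)^{1/j}$. So $O(\log n)$ steps of inverse iteration from a Gaussian start give $\Lambda(f)\le2\lambda_2$ with high probability, whatever the gaps between eigenvalues.

## 4. Inverse-Square Similarities

At $p=2$, collinear triples have $\kappa=-1$ under constant test weights, and Step 1 has no slack to use. We create slack by using test weights that grow slowly with distance.

**Theorem 7** *Let $G$ be $2$-metric with $n\ge2$. Every Fiedler vector has a sweep cut with $h\le131\,\lambda_2\ln n$. Consequently, Algorithm 1 is an $O(\log n)$-approximation for Dasgupta's cost.*

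**Proof** Let $\eta=1/(4\ln n)\le\frac12$. We first show that $g_{ab}=d(a,b)^\eta$ is $\eta$-admissible.

Fix a triangle and let $z=1-y$, so that $0\le z\le\min(t,\frac12)$. We have
$$u=\frac{1+y^\eta}{1+t^\eta}\in[1,2],\qquad v=1-\frac{1-y^\eta}{1+t^\eta}.$$
Since $\eta z\le1-y^\eta\le2\eta z$, it follows that $1-2\eta z\le v\le1-\eta z/2$. In particular $y^2\le1-z\le v$, so $\kappa\le\sqrt u\,t/(2y)\le1/\sqrt2\le 1-\eta/4$. In the other direction, expanding $1=(y+z)^2$ gives
$$v-ut^2-y^2\le2yz+z^2-t^2-\frac{\eta z}2\le2yz\Big(1-\frac\eta4\Big)\le2ty\Big(1-\frac\eta4\Big).$$
Hence $-\kappa\le1-\eta/4$, and $g$ is $\eta$-admissible.

Let $f$ be a unit Fiedler vector and let $\lambda=\lambda_2$. Lemma 5 gives
$$\sum_{ab}g_{ab}\rho_{ab}E_{ab}\le\frac{8\lambda}\eta\sum_{ab}g_{ab}E_{ab}\le\frac{8\lambda^2}\eta\max_{ab}g_{ab}.\tag{7}$$

Next we bound the range of $g$. Let $\Delta$ be the diameter, and sort the points by their distance from one end of a diametral pair. Two consecutive distances differ by at least $\Delta/n$. Every pair crossing that gap has weight at most $n^2\Delta^{-2}$, so (1) gives $\lambda\le n^3\Delta^{-2}$. Thus every weight in $G$ is at least $\lambda/n^3$.

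Let $\mathcal P$ consist of the pairs of weight at most $\lambda n^5$. The total energy is $\lambda$, so $\sum_{ab\notin\mathcal P}(f_a-f_b)^2\le n^{-5}$. Since $g=w^{-\eta/2}$, every pair in $\mathcal P$ has $g_{ab}\ge n^{-4\eta}\max g=e^{-1}\max g$. Set $\omega_{ab}=\lambda+\rho_{ab}$. By (7),
$$\sum_{ab\in\mathcal P}\omega_{ab}E_{ab}\le(1+32e\ln n)\lambda^2\le89\lambda^2\ln n .$$
By (4), every point $a$ satisfies
$$\sum_{b:\,ab\in\mathcal P}\frac{w_{ab}}{\omega_{ab}}\le\int_0^{\lambda n^6}\frac{d\sigma}{\lambda+\sigma/4}\le24\ln n .$$
The second part of Lemma 3 gives $h\le2\sqrt{2\cdot89\cdot24}\,\lambda\ln n\le131\lambda\ln n$. Lemma 2 gives the bound on the cost. ■

## 5. Negative Results

We first show that the range $p<2$ cannot be enlarged for spectral bisection. We then show that the linkage algorithms and the random tree fail inside that range. Throughout, let $H(s)=\sum_{z=1}^sz^{1-p}$.

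### 5.1 Spectral Bisection

The counterexample is a metric version of the product graphs of Guattery and Miller (1998). It suffices to treat $p\le\frac52$, because the class of $p$-metric graphs grows with $p$.

**Definition 8 (Stacked Cycles)** *Let $\ell$ be an odd prime, let $r\ge1$, and let $k=\lceil C_0r^{p+1}\rceil$ for a sufficiently large absolute constant $C_0$. The points are $[k]\times\mathbb Z_\ell$. The weights are $d^{-p}$, where*
$$d\big((i,x),(i',x')\big)=|x-x'|+r\ell\cdot\mathbb 1[i\ne i']$$
*and $|\cdot|$ is distance on the cycle.*

**Theorem 9** *For $1\le p\le\frac52$, there are families of $p$-metric graphs with the following properties.*

1. *Every sweep cut of every Fiedler vector exceeds the minimum expansion by a factor $\Omega(\min\{\frac1{2-p},\log n\})$ if $p\le2$, and $\Omega(n^{p-2})$ if $p>2$.*
2. *Algorithm 1 exceeds the minimum cost by a factor $\Omega(\sqrt{\log n})$ if $p=2$, and $\Omega(n^{(p-2)/4})$ if $p>2$ is fixed.*

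**Proof** We first find the Fiedler vectors of the stacked cycles. Let $\beta(z)=(r\ell+|z|)^{-p}$, and define
$$A_m=\sum_{z\ne0}|z|^{-p}\Big(1-\cos\frac{2\pi mz}\ell\Big),\qquad B_m=\sum_z\beta(z)\cos\frac{2\pi mz}\ell .$$
The Laplacian has an eigenbasis of products of a vector on $[k]$ with a character $m$ of $\mathbb Z_\ell$. If the vector on $[k]$ is constant, the eigenvalue is $A_m+(k-1)(B_0-B_m)$. If it sums to zero, the eigenvalue is $A_m+(k-1)B_0+B_m\ge(k-2)B_0$.

Both $A_1$ and $B_0$ are $O(\ell^{1-p})$. The cosines sum to zero, so $B_1=\sum_z(\beta(z)-\beta(\ell/4))\cos(2\pi z/\ell)$. Every term of this sum is nonnegative, and the terms with $|z|\le\ell/8$ give $B_1=\Omega(\ell^{1-p}r^{-p-1})$. The choice of $k$ therefore ensures $(k-1)B_1>A_1+B_0$. So the eigenvalue of the first kind with $m=1$ lies below all those of the second kind.

The eigenvalues of the first kind equal $\sum_{z\ne0}c(z)(1-\cos(2\pi mz/\ell))$, where $c$ is strictly decreasing in $|z|$. Multiplication by $m\ne0$ permutes $\mathbb Z_\ell$. By the rearrangement inequality, the only nonzero minimizers are $m=\pm1$. Thus every Fiedler vector is a sinusoid of period $\ell$ in $x$ and does not depend on $i$.

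Every sweep cut therefore has a side $[k]\times I$, where $I$ is an arc of $s\le\ell/2$ points. It cuts weight between $2kH(s)$ and $2kH(\ell)$ inside the cycles. Let $\Gamma=\ell^{p-2}H(\ell)$. The total weight between different cycles is at most
$$k^2\ell^2(r\ell)^{-p}=O\big(krH(\ell)/\Gamma\big).\tag{8}$$

For the first claim, take $r=1$, so that $n=\Theta(\ell)$. Every sweep cut has $h\ge2H(s)/s\ge2H(\ell)/\ell$. Cutting off one cycle gives $h=O(\ell^{1-p})$. The ratio is $\Omega(\Gamma)$. Finally, $\Gamma\ge(1-\ell^{p-2})/(2-p)$ for $p<2$, and $\Gamma\ge\max\{\ln\ell,\ell^{p-2}\}$ for $p\ge2$.

For the second claim, take $r=\sqrt\Gamma$. By (8), the most balanced sweep cut has $h=O(H(\ell)/\ell)$. The cut chosen by the algorithm is at least as good, and it has $h\ge2/s$. Hence $s=\Omega(\ell/H(\ell))$, which implies $H(s)=\Omega(H(\ell))$ for $p\ge2$. The first split alone therefore costs $\Omega(nkH(\ell))$.

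Compare this with the tree that first separates the cycles and then halves each cycle recursively into arcs. Each halving cuts weight at most $2H(\ell)$. By (8), this tree costs
$$O\big(nkrH(\ell)/\Gamma+nH(\ell)\log\ell\big).$$
Since $k\ge\Gamma^{3/2}$ and $\Gamma\ge\ln\ell$, the ratio is $\Omega(\sqrt\Gamma)$. For $p=2$ we have $\Gamma=\Theta(\log n)$. For fixed $2<p\le\frac52$ we have $\Gamma=\Theta(\ell^{p-2})$ and $n=O(\ell^2)$. ■

### 5.2 Average Linkage

Average linkage merges the two clusters with the largest average similarity. In the next example it is led to build two interleaved clusters, although much cheaper cuts exist.

**Theorem 10** *Fix $1<p<2$. There is a family of $p$-metric graphs on which average linkage, with suitable tie-breaking, exceeds the minimum cost by a factor $\Omega\big((\log n)^{(p-1)/2}/\log\log n\big)$.*

**Proof** Let $V=\{0,1\}^N$, and write $|x|$ for the number of ones in $x$. Let $K$ be a large constant depending on $p$. For integers $z$, define
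$$\psi_0(z)=(2K+|z|)^{-p},\qquad\psi_1(z)=(K+|z|)^{-p}.$$
Any weights with $\psi_0(|x|-|x'|)\le w_{xx'}\le\psi_1(|x|-|x'|)$ are $p$-metric. Indeed, $d$ is then a distance on the line plus a term in $[K,2K]$.

A *level-$j$ block* is obtained by fixing coordinates $j+1,\dots,N$. The *offset* of two such blocks is the difference between the sums of their fixed coordinates. Siblings, which form a level-$(j+1)$ block together, have offset $\pm1$. We choose the weights so that siblings are always the most similar blocks.

*Target averages.* Let $\nu$ have masses $\frac14,\frac12,\frac14$ at $-1,0,1$. Put $P_j=\psi_0*\nu^{*j}$ and $U_j=\psi_1*\nu^{*j}$. Starting from $\tilde M_0=\psi_1$, define
$$\tau_j=\tilde M_j(1),\qquad M_j=\min(\tilde M_j,\tau_j),\qquad\tilde M_{j+1}=M_j*\nu .$$
All these functions are even and nonincreasing in $|z|$, so the minimum changes only the value at $0$. It removes mass at most $\tau_{j-1}-\tau_j$, where $\tau_{-1}=K^{-p}$. Therefore
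$$M_j\le U_j,\qquad\sum_z\big(U_j(z)-M_j(z)\big)\le K^{-p}.\tag{9}$$

We claim that $\tau_j\ge P_j(0)$. Let $\sigma=K+\sqrt j$. There are constants $c_1,c_2>0$, depending only on $p$, such that for $|z|\le\sigma$,
$$U_j(z)-P_j(z)\ge\frac{c_1K^{1-p}}\sigma,\qquad|P_j(z)-P_j(0)|\le\frac{c_2K^{1-p}|z|}{\sigma^2}.$$
The first bound holds because $\psi_1-\psi_0=\Omega(K^{-p})$ on $[-2K,2K]$, and the centered binomial distribution $\nu^{*j}$ has mass $\Omega(K/\sigma)$ within distance $2K$ of $z$. For the second, consecutive values of $\psi_0$ differ by $O(K^{-p-1})$. Also, $\sum\psi_0=O(K^{1-p})$, and consecutive values of $\nu^{*j}$ differ by $O(1/j)$. So consecutive values of $P_j$ differ by $O(\min\{K^{-p-1},K^{1-p}/j\})$.

Suppose $\tau_j<P_j(0)$. Then $U_j-M_j=\Omega(K^{1-p}/\sigma)$ at $\Omega(\sigma)$ integers, which contradicts (9) for large $K$. This proves the claim, and by induction $M_j\ge P_j$ everywhere. We may therefore write $M_j-P_j=\theta_j\cdot(\tilde M_j-P_j)$ for even functions $\theta_j$ with values in $[0,1]$.

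*The weights.* For $x\ne x'$, let $z_j$ be the offset of their level-$j$ blocks, and set
$$w_{xx'}=\psi_0(z_0)+\big(\psi_1(z_0)-\psi_0(z_0)\big)\prod_j\theta_j(z_j).$$
The product ranges over the levels at which $x$ and $x'$ lie in different blocks. By induction on $j$, the average weight between distinct level-$j$ blocks with offset $z$ is
$$P_j(z)+\vartheta\,\big(M_j(z)-P_j(z)\big),$$
where $\vartheta\le1$ is the product of the factors above level $j$. This is at most $\tau_j$, with equality for siblings. Averages between unions of level-$j$ blocks are then also at most $\tau_j$.

Average linkage may therefore merge all siblings, one level at a time. Its last merge costs $n(n/2)^2\tau_{N-1}$. Since $\tau_{N-1}\ge P_{N-1}(0)=\Omega(N^{-1/2})$, this is $\Omega(n^3N^{-1/2})$.

*A better tree.* Split the range of values of $|x|$ in half recursively. Each value is taken by at most $n/\sqrt N$ points. Treating differences below and above $\sqrt N$ separately, each split cuts weight at most
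$$\frac{n^2}N\,H(\lfloor\sqrt N\rfloor)+n^2N^{-p/2}=O(n^2N^{-p/2}).$$
These splits have depth $O(\log N)$ and cost $O(n^3N^{-p/2}\log N)$ in total. Completing the tree arbitrarily within each value costs at most $n^3/N$. The result follows from $N=\log_2n$. ■

### 5.3 Single Linkage, Complete Linkage, and Random Partitioning

**Theorem 11** *Fix $1<p<2$. There are point sets on the line, with weights $|a-b|^{-p}$, on which single linkage has ratio $\Omega(n^{p-1})$. There are also such sets on which complete linkage, and recursive random partitioning in expectation, have ratio $\Omega(n)$.*

**Proof** For single linkage, let the gaps between consecutive points be strictly increasing and lie in $[1,2]$. The algorithm absorbs the points from left to right, so consecutive pairs alone cost $\Omega(n^2)$. Recursive halving cuts weight at most $H(s)=O(s^{2-p})$ in a cluster of size $s$. Its total cost is $O(n^{3-p})$.

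For the other two algorithms, take the points $\pm2^j$ for $0\le j<n/2$. Adding the points in order of absolute value costs $O(\sum_j(j+1)^22^{-pj})=O(1)$.

Complete linkage attaches $2^{j+1}$ to $\{1,\dots,2^j\}$ at distance $2^{j+1}-1$, and does the same on the negative side. At that stage every other merge has distance at least $2^{j+1}$. So the points $-1$ and $1$ are separated at the root, at cost $2^{-p}n$. A uniformly random first split separates them with probability at least $\frac12$. ■

## 6. Conclusion

On $p$-metric graphs, spectral bisection is a constant approximation for sparsest cut and for Dasgupta's cost exactly when $p<2$. For $1<p<2$ this separates it from the three linkage methods studied by Moseley and Wang (2023) and from the random tree.

The guarantees concern the unnormalized Laplacian of the complete similarity graph. They do not cover Gaussian kernels or graphs truncated to nearest neighbors, and we have not optimized the constants.

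Three questions remain open:

- Does a comparable inequality hold for the normalized Laplacian?
- At $p=2$, where does the ratio for Dasgupta's cost lie between $\sqrt{\log n}$ and $\log n$?
- Is average linkage a constant approximation for every $p<1$?
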